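# Lower Bounds for All Nondegenerate Bonus Homotopies in Five-Person Games

Claude

*Autonomous unpublished manuscript*

## Introduction

The equilibria of a finite game are the solutions of a complementarity problem, and a standard way to compute one is to deform the problem. Meister [12] proved, for a broad range of parametric classes, that any two nondegenerate problems can be joined by a nondegenerate curve of problems. The resulting paths carry a known solution to a new one.

In the most common deformations of a game, each player receives a *bonus* for each of his pure strategies, and the bonuses are gradually withdrawn. The Lemke–Howson algorithm [11] can be described in this way (see [9]). So can the linear tracing procedure [8] and the global Newton method of Govindan and Wilson [7], which rests on the structure theorem of [10]. These methods move the bonus along a line, but the theory admits arbitrary curves. It is therefore natural to ask whether a well-chosen curve always gives a short path, and which equilibria can be obtained by varying the curve.

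Exponentially long paths were found by Murty [13] for complementary pivoting, and by Savani and von Stengel [15] for all starting labels of the Lemke–Howson algorithm. Goldberg, Papadimitriou, and Savani [6] proved that the outcomes of several specific homotopies are PSPACE-complete to compute, and suggested that a general principle lies behind this. Balthasar [1] showed that tracing can miss an equilibrium of positive index for generic priors. For linear programming, Black [2] obtained an exponential bound valid for all shadow paths. These results concern straight lines. To our knowledge, no such bound has been available for arbitrary curves, which may be chosen with full knowledge of the equilibria.

We obtain such bounds for five-person games. They apply to every continuously differentiable bonus curve, and to every path that starts at a pure profile and along which the problem is nondegenerate.

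- There are games with $O(\nu)$ strategies per player, polynomially bounded integer payoffs, and a unique, regular equilibrium, in which every such path to the equilibrium has length at least $2^\nu/(6\nu+14)$. The bound holds on an open set of games (Theorem 4.1 and Corollary 4.2).
- There are games with $3^\nu$ equilibria, all regular, of which exactly one is the endpoint of such a path. Finding it is PSPACE-hard (Theorem 5.3).

Both results come from one construction (Theorem 3.2). Four players carry out a computation driven by a clock variable. A suitable bonus could disable any step of this computation, and this is the difficulty. We arrange that the derivative of a fifth player's marginal payoff measures the squared norm of all bonuses that could do so. A degree argument then forces the clock to run while these bonuses are small.

## 1. Basic Definitions and Notations

We represent the mixed strategies of player $i$ by a full-dimensional simplex $\Sigma_i$ in a Euclidean space. Its vertices are the pure strategies, and its barycentric coordinates $p_{ij}(x_i)$ are their probabilities. Let $\Sigma=\prod_i\Sigma_i$. The *marginal payoff* $g_i(x)$ is the gradient of the payoff of player $i$ with respect to $x_i$. It is independent of $x_i$ and affine in each other $x_j$. Conversely, every such family $g=(g_i)$ defines a finite game $G$, with payoffs $\langle x_i,g_i(x)\rangle$.

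For a *bonus* $q=(q_i)$, the game $G+q$ has marginal payoffs $g_i+q_i$. Up to constants, this amounts to paying a fixed sum for each pure strategy. A profile $x$ is an equilibrium of $G+q$ iff there are multipliers $\lambda_{ij}$ with

$$g_i(x)+q_i+\sum_j\lambda_{ij}\nabla p_{ij}=0,\qquad p_{ij}\ge0,\quad\lambda_{ij}\ge0,\quad\lambda_{ij}p_{ij}=0. \tag{1.1}$$

The multipliers are unique: $\lambda_{ij}$ is the loss from playing $j$ instead of a best reply.

A *bonus curve* is a continuously differentiable map $t\mapsto q(t)$ on $[0,1]$. Substituting it into (1.1) gives a parametric complementarity problem of order 1 in the sense of [12].

**1.2. Definition.** A solution $(x,\lambda,t)$ is *nondegenerate* if the following differentials are linearly independent there: those of the components of the first equation in (1.1), and those of all $p_{ij}$ and $\lambda_{ij}$ that vanish at the solution. An equilibrium of a fixed game is *regular* if the same holds without the variable $t$.

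This is the nondegeneracy condition of [12], imposed at a single point. A completely mixed equilibrium is regular iff the Jacobian of $g$ is nonsingular there.

**1.3. Definition.** A *nondegenerate path* for $G$ consists of a bonus curve $q$ and a continuous map $\sigma\mapsto(x(\sigma),t(\sigma))$ from $[0,1]$ to $\Sigma\times[0,1]$ such that

1. $x(\sigma)$ is an equilibrium of $G+q(t(\sigma))$;
2. $x(0)$ is pure, $t(0)=0$, and $t(1)=1$;
3. the corresponding solution is nondegenerate whenever $t(\sigma)<1$.

Its *length* is the Euclidean length of the curve of probability vectors. An equilibrium of $G$ is *reachable* if it equals $x(1)$ for some nondegenerate path with $q(1)=0$.

The function $t(\sigma)$ need not be monotone, and nothing is required of solutions off the path.

**1.4. Proposition.** *If all equilibria of $G$ are regular, then at least one is reachable.*

*Proof.* Consider the class of all games $G+q$. It is nondegenerate when $q$ is counted among the variables, since $q$ enters additively. Its solution sets are compact over compact sets of bonuses, and it has only complementary boundary conditions. By [12, Theorems 2.8 and 4.4], two members with only regular equilibria can therefore be joined by a nondegenerate curve. The solution set of this curve consists of loops and arcs, and the endpoints of the arcs are exactly the equilibria of the two members.

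Take as first member a game in which every player has a strictly dominant strategy, and take $G$ as the second. The arc that starts at the unique equilibrium of the first game must end at an equilibrium of $G$. ∎

Condition (3) is essential for any lower bound. Let $x^*$ be an equilibrium of any game, and let $x(t)$ run along the segment from a pure profile in the support of $x^*$ to $x^*$. Then $x(t)$ is an equilibrium for the bonus $q(t)=g(x^*)-g(x(t))$. In the games of Section 4, no such shortcut survives the perturbation that makes the curve nondegenerate.

## 2. The Game of a Quadratic System

**2.1. Definition.** A *quadratic system* consists of affine functions $\ell_1,\dots,\ell_n$ of $a=(a_0,\dots,a_n)$, with rational coefficients, and a rational tolerance $0<\delta\le1/100$. A *state* is a vector $a$ with $|a_0|\le2$ and

$$\bigl|a_k-\max\{-2,\,1-\ell_k(a)^2\}\bigr|\le\delta\qquad(k=1,\dots,n).$$

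The system is *admissible* if $\ell_k(a)^2\le5/2$ for every state and every $k$. A state is *exact* if $a_k=1-\ell_k(a)^2$ for $k=1,\dots,n$. An exact state is *simple* if these equations have a nonsingular Jacobian with respect to $a_1,\dots,a_n$. A *run* is a continuous path of states that begins with $\bigl||a_0|-1\bigr|\le\delta$ and ends with $|a_0|\le1/4$.

Fix an admissible system, and put $m=n+1$. Let $L\ge1$ be an integer that bounds the sum of the absolute values of the coefficients of each $\ell_k$, constant term included. Put

$$r=\frac{\delta}{15mL^2},\qquad\tau=\frac{r}{250m^2L^2},\qquad\varepsilon=\frac{\tau r^2}{8},\qquad\kappa=\frac1{20m}.$$

The game uses vectors $a,b,c,d,e,f\in\mathbb R^m$, indexed by $0,\dots,n$, and scalars $s,w$. The strategy simplices are as follows.

| Player | Variables | Lower bounds | Upper constraint |
|---|---|---|---|
| 1 | $a$ | $a_k\ge-2$ | $\sum a_k\le2m$ |
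| 2 | $b,s$ | $b_k\ge-3$, $s\ge-3/2$ | $s+\kappa\sum(b_k+3)\le3/2$ |
| 3 | $c,e$ | $c_k,e_k\ge-1$ | $\sum(c_k+e_k)\le2m$ |
| 4 | $d,f$ | $d_k,f_k\ge-1$ | $\sum(d_k+f_k)\le2m$ |
| 5 | $w$ | $w\ge-1$ | $w\le1$ |

Define $P\in\mathbb R^m$ by $P_0=s$ and $P_k=1-\ell_k(a)\ell_k(b)$ for $k\ge1$. Let

$$y=(P-a,\ a-b,\ c),\qquad z=(-f,\ e,\ d).$$

The *game of the system* is the game $G$ with marginal payoffs

$$\begin{aligned}(g_c,g_d,g_a)&=y+\tau wz,&\qquad g_s&=\varepsilon(a_0-2w),\\ (g_e,g_f,g_b)&=z+\tau wy,&\qquad g_w&=\varepsilon s+\langle y,z\rangle.\end{aligned} \tag{2.2}$$

No player's marginal payoff contains his own variables, and each is affine in the variables of every other player. Thus (2.2) defines a finite game.

Enforcing equations by games of matching-pennies type is a familiar device [3, 4], and a strategic variable that drives a computation occurs in [6]. The terms containing $w$, together with $\langle y,z\rangle$, are what protect the computation against bonuses.

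For a bonus $q$ write $q'=(q_c,q_d,q_a)$, $q''=(q_e,q_f,q_b)$, and $Q=(q',q'')$. Thus $Q$ contains all components except $q_s$ and $q_w$. Norms are Euclidean unless stated otherwise. At an equilibrium, let $\beta\ge0$ be the multiplier of the upper constraint of player 2, in the form given in the table. Then $g_s+q_s\le\beta$ and $g_{b_k}+q_{b_k}\le\kappa\beta$, with equality for each variable above its lower bound.

**2.3. Lemma.** *Consider an equilibrium of $G+q$ with $|Q|\le2r$.*

(1) *We have $a_0\le s+\delta$. If $s\le6/5$, then the upper constraint of player 2 is slack, and so $\beta=0$.*

(2) *If $\beta=0$, then $a$ is a state and $|a_0-s|\le\delta$. Moreover, all constraints of players 1, 3, 4 are slack, $b_k>-3$ for all $k$, and*

$$y+\tau wz+q'=0,\qquad z+\tau wy+q''=0. \tag{2.4}$$

*Proof.* On $\Sigma$ we have $|b_k|\le60m$, and all other variables are at most $4m$ in absolute value. Hence the coordinates of $y$ and $z$ are bounded by $250m^2L^2=r/\tau$. Put $\rho=3r$, so that $(4mL^2+1)\rho\le\delta$. Up to errors of at most $\rho$, the marginal payoffs in $G+q$ of the variables

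$$a_k,\quad c_k,\quad b_k,\quad d_k,\quad f_k,\quad e_k$$

are, respectively,

$$c_k,\quad P_k-a_k,\quad d_k,\quad a_k-b_k,\quad e_k,\quad-f_k.$$

We use two rules.

(i) A variable with negative marginal payoff is at its lower bound.

(ii) If the multiplier of a player's upper constraint vanishes, in particular if that constraint is slack, then all his marginal payoffs are nonpositive.

If $a_k>P_k+\rho$, then (i) gives first $c_k=-1$ and then $a_k=-2$. The same reasoning applies to the other two pairs of variables. Therefore

$$a_k\le\max\{-2,P_k+\rho\},\qquad b_k\le a_k+\rho,\qquad f_k\le\rho.$$

In particular $a_0\le s+\rho$ and $\kappa\sum(b_k+3)\le\kappa(5+\rho)m<3/10$. This proves (1).

Now let $\beta=0$. By (ii), $d_k\le\rho$. So the upper constraint of player 4 is slack, and (ii) gives $b_k\ge a_k-\rho$ and $e_k\le\rho$. Consequently

$$|P_k-1+\ell_k(a)^2|\le4mL^2\rho\qquad(k\ge1).$$

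It follows that $a_k<2$ for all $k$. So the upper constraint of player 1 is slack, and $c_k\le\rho$. Then that of player 3 is slack too, which gives $a_k\ge P_k-\rho$ and $f_k\ge-\rho$.

We now have $|a_k-\max\{-2,P_k\}|\le\rho$ for all $k$. Hence $a$ is a state and $|a_0-s|\le\delta$. By admissibility, $a_k\ge-3/2-\delta$. Thus $a,b,f$ lie above their lower bounds, and their marginal payoffs vanish. This gives $|c_k|,|d_k|,|e_k|\le\rho$, so the marginal payoffs of $c,d,e$ vanish as well. ∎

Equations (2.4) have the solution

$$y\pm z=-\frac{q'\pm q''}{1\pm\tau w}.$$

Thus $y$ and $z$ are determined by $w$ and $Q$, whatever the state $a$ may be. Let $u(w,Q)$ be the resulting value of the coordinate $s-a_0$ of $y$. The resulting value of $\langle y,z\rangle$ is

$$H(w,Q)=\frac14\left(\frac{|q'+q''|^2}{(1+\tau w)^2}-\frac{|q'-q''|^2}{(1-\tau w)^2}\right).$$

Although $H$ is indefinite in $Q$, its derivative is definite:

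$$\frac{\partial H}{\partial w}=-\frac\tau2\left(\frac{|q'+q''|^2}{(1+\tau w)^3}+\frac{|q'-q''|^2}{(1-\tau w)^3}\right).$$

Since $|q'+q''|^2+|q'-q''|^2=2|Q|^2$ and $\tau\le1/100$, we obtain for $|w|\le1$ and $|Q|\le2r$

$$|H|\le|Q|^2,\qquad-2\tau|Q|^2\le\frac{\partial H}{\partial w}\le-\frac\tau2|Q|^2,\qquad\left|\frac{\partial u}{\partial w}\right|\le2\tau|Q|\le1. \tag{2.5}$$

**2.6. Proposition.** (1) *If $|q|\le\varepsilon/10$, then every equilibrium of $G+q$ is completely mixed and satisfies $|s|\le1/5$.*

(2) *The equilibria of $G$ are the profiles in which $s=w=0$, $c=d=e=f=0$, and $a=b$ is an exact state with $a_0=0$. Such an equilibrium is regular iff the state is simple.*

*Proof.* (1) Suppose $s>1/5$. Since $a_0\le3/2+\delta$, we have $\beta=g_s+q_s\le4\varepsilon$. Subtract $\beta$ from $q_s$ and $\kappa\beta$ from each $q_{b_k}$. The profile remains an equilibrium, now with multiplier zero, and the new $Q$ has norm at most $\varepsilon$. Lemma 2.3 and (2.5) give $|\langle y,z\rangle|\le\varepsilon^2$. Hence

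$$g_w+q_w\ge\varepsilon/5-\varepsilon^2-\varepsilon/10>0,$$

and $w=1$. For the original bonus this implies

$$g_s+q_s\le\varepsilon(\delta-1/2)+\varepsilon/10<0,$$

which is impossible because $s>-3/2$.

Thus $s\le1/5$ and $\beta=0$, and again $|\langle y,z\rangle|\le\varepsilon^2$. If $s<-1/5$, the same estimates give $w=-1$ and $g_s+q_s>0$, contrary to $\beta=0$. Hence $|s|\le1/5$. Now $g_s+q_s=0$ yields $|w|<1$, and Lemma 2.3 shows that all other constraints are slack.

(2) For $q=0$, equations (2.4) give $y=z=0$. Then $g_w=g_s=0$ gives $s=w=0$. Conversely, each profile of the stated form lies in $\Sigma$ and has $g=0$.

At such a profile, a tangent vector lies in the kernel of the Jacobian of $g$ iff it annihilates the differentials of $y,z,s,w$. Such a vector has equal $a$- and $b$-components and no other nonzero components. Its $a_0$-component vanishes, and its $a$-component solves the linearized equations of an exact state. ∎

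## 3. Nondegenerate Paths in the Game of a System

We need a planar form of the index principle for paths (cf. [5]).

**3.1. Lemma.** *Let $\psi(\omega,t)$ be continuous on a relatively open subset of $\mathbb R\times[t_0,1]$, where $t_0<1$. Let $K$ be a compact connected set of zeros of $\psi$ that meets each of the lines $t=t_0$ and $t=1$ in exactly one point. Suppose that $\psi$ is strictly monotone in $\omega$ near these two points, and strictly monotone in $\omega$ or in $t$ near every other point of $K$. Then the direction of monotonicity is the same at the two points.*

*Proof.* Near each point of $K$ the zero set is the graph of a continuous function. So a neighborhood of $K$ in the zero set is a one-dimensional manifold, and the two given points are boundary points. A connected subset containing two boundary points is a whole component. Hence $K$ is open in the zero set.

Choose a bounded, relatively open neighborhood $V$ of $K$ whose closure lies in the domain and contains no other zeros. By homotopy invariance, the Brouwer degree of $\psi(\cdot,t)$ on the slice $V_t$ does not depend on $t$. At $t_0$ and at $1$ this degree is $+1$ or $-1$, according as $\psi$ increases or decreases at the single zero. ∎

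**3.2. Theorem.** *Let $G$ be the game of an admissible system. For every nondegenerate path with $|q(1)|\le\varepsilon/10$, the strategy $a(\sigma)$ of player 1 performs a run on some final interval $[\sigma_0,1]$.*

*Proof.* Consider the condition

$$|s|<1\quad\text{and}\quad|Q(t)|<r.$$

It holds at the end of the path, by Proposition 2.6. It fails at the beginning, because by Lemma 2.3 it makes the strategy of player 1 completely mixed. Let $\sigma_0$ be the last parameter at which it fails.

On $[\sigma_0,1]$ we have $|s|\le1$ and $|Q|\le r$. By Lemma 2.3, players 1–4 are completely mixed there, $a$ is a state, and $|a_0-s|\le\delta$. It therefore suffices to show that $|s(\sigma_0)|=1$.

Suppose not, and put $t_0=t(\sigma_0)$. Then $|Q(t_0)|=r$. For $\sigma>\sigma_0$ we have $t(\sigma)\ne t_0$, and hence $t(\sigma)>t_0$ because $t(1)=1$.

On $[\sigma_0,1]$ the equation $g_s+q_s=0$ reads

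$$s=S(w,t):=2w+u(w,Q(t))-q_s(t)/\varepsilon.$$

The marginal payoff $g_w+q_w$ of player 5 is therefore

$$\Psi(w,t):=\varepsilon S(w,t)+H(w,Q(t))+q_w(t).$$

The bonuses $q_s$ and $q_w$ are not assumed small, but they do not affect $\partial\Psi/\partial w$. By (2.5), for all $|w|\le1$,

$$\frac{\partial\Psi}{\partial w}(w,t_0)\le3\varepsilon-\frac{\tau r^2}2=-\varepsilon,\qquad\frac{\partial\Psi}{\partial w}(w,1)\ge\varepsilon-2\tau\varepsilon^2>0. \tag{3.3}$$

Let $[\omega]$ denote the point of $[-1,1]$ nearest to $\omega$, and define

$$\psi(\omega,t)=\Psi([\omega],t)+[\omega]-\omega.$$

Along the path put $\omega=w+\Psi(w,t)$. Since $w$ is a best reply, $w=[\omega]$. Hence

$$K=\{(\omega(\sigma),t(\sigma))\mid\sigma_0\le\sigma\le1\}$$

is a compact connected set of zeros of $\psi$.

The set $K$ has one point on the line $t=t_0$. Near it $\psi$ is strictly decreasing in $\omega$, by (3.3) and because its slope is $-1$ for $|\omega|>1$. Every point of $K$ on the line $t=1$ has $|\omega|<1$, by Proposition 2.6. So (3.3) shows that there is only one such point, and that $\psi$ is strictly increasing in $\omega$ near it.

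Now take a point of $K$ with $t_0<t<1$. If $|\omega|>1$, then $\partial\psi/\partial\omega=-1$. If $|\omega|\le1$, then all multipliers vanish at a corresponding point of the path. Nondegeneracy then says that the differentials of the components of $g(x)+q(t)$, together with the differential of $w$ if $|w|=1$, are linearly independent.

The component $g_w+q_w$ agrees with $\Psi(w,t)$ on the common zero set of the other components. Hence the differentials of these two functions differ by a linear combination of the differentials of the other components. It follows that $\nabla\Psi\ne0$, and that $\partial\Psi/\partial t\ne0$ if $|w|=1$.

In every case $\psi$ is strictly monotone in one variable near the point. Lemma 3.1 gives a contradiction. ∎

## 4. Games in Which All Paths Are Long

We first apply Theorem 3.2 to the iterates of a map that folds an interval, the classical source of exponentially many oscillations.

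**4.1. Theorem.** *For every integer $\nu\ge1$ there is a five-person game $G_\nu$ with the following properties.*

(1) *Each player has at most $4\nu+11$ pure strategies. The payoffs are integers bounded in absolute value by a fixed polynomial in $\nu$.*

(2) *The game has exactly one equilibrium. It is completely mixed and regular.*

(3) *Consider any nondegenerate path whose terminal bonus is zero or, more generally, pays at most 1 in absolute value for each pure strategy. Along it, the probability of one fixed pure strategy traverses a fixed interval of length $5/(28\nu+70)$ at least $2^\nu$ times. In particular, the path has length at least $2^\nu/(6\nu+14)$.*

*Proof.* Take $n=2\nu+4$, $\delta=1/100$, $L=2$, and

$$\ell_1(a)=\tfrac7{10}a_0,\qquad\ell_k(a)=\tfrac75a_{k-1}\quad(k=2,\dots,n).$$

In a state, $\ell_1^2\le2$. If $\ell_k^2\le2$, then $|a_k|\le1.01$ and so $\ell_{k+1}^2\le1.96\cdot1.0201<2$. Hence the system is admissible. It is triangular, so it has exactly one exact state with $a_0=0$, and this state is simple. Proposition 2.6 gives (2).

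Let $G_\nu$ be the game of this system with all payoffs multiplied by $100m/\varepsilon$, where $m=2\nu+5$. The numbers $1/\tau$ and $1/\varepsilon$ are polynomially bounded integers, and the first divides the second. All coordinates of pure strategies are integers, except $s=\pm3/2$. This gives (1).

Each simplex has an edge of length at least 2 in every coordinate direction. So, before the scaling, the terminal bonus in (3) has $6m+2$ components, each at most $\varepsilon/(100m)$ in absolute value. Its norm is less than $\varepsilon/10$. By Theorem 3.2 the path contains a run.

Let $J=[-5/7,5/7]$ and $1\le k\le n-2$. In every state,

$$\begin{aligned}|a_k|=5/7&\ \Longrightarrow\ |a_{k+1}|\le0.01\ \Longrightarrow\ a_{k+2}>5/7,\\ a_k=0&\ \Longrightarrow\ a_{k+1}\ge0.99\ \Longrightarrow\ a_{k+2}<-5/7.\end{aligned}$$

So $a_{k+2}$ traverses $J$ whenever $a_k$ traverses either half of $J$.

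At the beginning of a run, $0.49\le a_1\le0.53$, and hence $a_2>0$. At its end, $a_1\ge0.95$, and hence $a_2<-5/7$. Therefore $a_4$ traverses $J$ at least once, and by induction $a_{4+2j}$ does so at least $2^j$ times. Finally, $(a_n+2)/(4m)$ is the probability of a pure strategy of player 1. This proves (3). ∎

A polygon that follows such a path to within a quarter of the length of this interval must also change direction repeatedly, and needs at least $2^\nu$ segments.

The next statement shows that the bound does not depend on exact relations between the payoffs.

**4.2. Corollary.** *Every game sufficiently close to $G_\nu$ in the space of all payoff vectors has properties (2) and (3), the latter for paths with $q(1)=0$.*

*Proof.* Undo the scaling, and let $\tilde g$ be the marginal payoffs of the nearby game. Property (2) persists by the implicit function theorem and the closedness of the equilibrium correspondence. The new equilibrium has $|s|\le1/5$ and $|w|<1$.

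An equilibrium $x$ for $\tilde g+q$ is also an equilibrium of $G$ with the bonus $q+\tilde g(x)-g(x)$. So, if $|Q|\le r$ and $|s|\le1$, Lemma 2.3 still shows that players 1–4 are completely mixed, that $a$ is a state, and that $|a_0-s|\le\delta$.

For fixed $s$ and $w$, the map

$$(a,b,c,d,e,f)\mapsto(y+\tau wz,\ z+\tau wy)$$

is a diffeomorphism of $\mathbb R^{6m}$, because the system is triangular. Let $(s,w,Q)$ range over $|s|\le11/10$, $|w|\le1$, $|Q|\le2r$. By compactness and the implicit function theorem, the perturbed equations (2.4) have exactly one solution in a fixed large ball. As a function of $(s,w,Q)$, it is $C^1$-close to the unperturbed solution.

After substitution, the marginal payoffs of $s$ and $w$ are $C^1$-close to

$$\varepsilon(s-u-2w)+q_s\qquad\text{and}\qquad\varepsilon s+H+q_w,$$

uniformly in $q_s$ and $q_w$. The first is strictly increasing in $s$. Its zero therefore defines $S(w,t)$, and hence $\Psi(w,t)$, on a relatively open set containing the pairs $(w,t)$ that occur on the final part of the path. The signs in (3.3) persist. The set $K$ meets the line $t=1$ only once, because the equilibrium is unique. The rest of the proofs of Theorems 3.2 and 4.1 is unchanged. ∎

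## 5. Games with a Single Reachable Equilibrium

We first translate polynomial fixed point problems into quadratic systems. In this section distances are measured in the maximum norm.

**5.1. Lemma.** *Let $\Omega=[-1/2,3/2]^h\times[-2,2]$. Let $F:\Omega\to[0,1]^h$ be computed from its variables and rational constants by a straight-line program of additions, subtractions, and multiplications. Suppose that all quantities in the program are bounded on $\Omega$ by an integer $B\ge2$. Given a rational $0<\eta\le1/100$, one can compute in polynomial time an admissible system and an affine map $a\mapsto Z(a)$ such that:*

(1) *Every state satisfies $(Z,a_0)\in\Omega$ and $|Z-F(Z,a_0)|\le\eta$.*

(2) *For fixed $a_0$, the map $Z$ is a bijection from the exact states onto the fixed points of $F(\cdot,a_0)$. An exact state is simple if $I-\partial F/\partial Z$ is nonsingular at the corresponding fixed point.*

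*Proof.* Reserve variables $a_j^+,a_j^-$ for $j=1,\dots,h$, and put

$$Z_j=\tfrac12+\tfrac29(a_j^--a_j^+).$$

In every state these variables lie in $[-2-\delta,1+\delta]$. Hence $(Z,a_0)\in\Omega$.

Starting from $Z$, $a_0$, and the constants, attach an affine function of $a$ to each quantity in the program. Sums and differences are formed directly. For a product of quantities with attached functions $\phi$ and $\chi$, introduce variables $a',a''$ with

$$\ell'=\frac{\phi+\chi}{2B},\qquad\ell''=\frac{\phi-\chi}{2B},$$

and attach $B^2(a''-a')$. Finally, if $\phi_j$ is attached to $F_j$, put

$$\ell_j^+=\tfrac32\phi_j,\qquad\ell_j^-=\tfrac32(1-\phi_j).$$

If the program has $l$ operations, take $\delta=\tfrac12\eta(4B^2)^{-l}$.

We claim that in every state, after $i$ operations, the attached functions differ from the true values at $(Z,a_0)$ by at most $\Delta_i=(4B^2)^i\delta$. Only products need attention in the induction. For a product, $|\ell'|,|\ell''|\le5/4$, so the truncation at $-2$ is inactive. The new function is then within $2B^2\delta$ of $\phi\chi$. Its error is at most $2B^2\delta+(2B+1)\Delta_i\le\Delta_{i+1}$, as claimed.

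Thus $|\phi_j-F_j|\le\eta/2$. It follows that $(\ell_j^\pm)^2\le5/2$ and $|Z_j-\phi_j|\le4\delta/9$. This proves admissibility and (1).

In an exact state all errors vanish. So $Z$ is a fixed point, and it determines all variables. Conversely, evaluating the program at a fixed point produces an exact state. The same elimination applied to the linearized equations proves the last assertion. All coefficients have polynomially many digits. ∎

We use the problem OTHER END OF THIS LINE. An instance is a directed graph on $\{0,1\}^k$, given by Boolean circuits for successor and predecessor. All indegrees and outdegrees are at most 1, and $0$ is a source. The task is to find the last vertex of the path that starts at $0$. This problem is PSPACE-complete ([14, Theorem 2]; see also [6, Theorem 1]).

Given an instance, put $T=2^k$ and $\nu=2k+1$. Append to each vertex a counter with $k+1$ bits. Starting from $0$, follow the path with the counter at zero. Once the last vertex is reached, stay there and increase the counter at each step. This defines words $\xi_0=0,\xi_1,\dots,\xi_T\in\{0,1\}^\nu$, and the first $k$ bits of $\xi_T$ are the answer. In polynomial time we obtain Boolean circuits $\Gamma,\Gamma'$ with

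$$\Gamma(\xi_j)=\xi_{j+1},\qquad\Gamma'(\xi_{j+1})=\xi_j\qquad(0\le j<T). \tag{5.2}$$

**5.3. Theorem.** *From an instance of OTHER END OF THIS LINE one can compute in polynomial time a five-person game in normal form with rational payoffs, and an affine function $X$ of the strategy of player 1, with the following properties.*

(1) *All equilibria are completely mixed and regular, and $X$ maps them bijectively onto $\{0,\frac12,1\}^\nu$.*

(2) *Exactly one equilibrium is reachable, namely the one with $X=\xi_T$.*

*Consequently, finding a reachable equilibrium of a five-person game is PSPACE-hard, even if all its equilibria are regular.*

*Proof.* We build a machine with two registers, which take turns in holding the current word while a clock runs through $T$ cycles.

*Circuits and rounding.* Write $\Gamma$ and $\Gamma'$ with $M$ NAND gates in all. Extend them to $[0,1]^\nu$ by evaluating a gate with inputs $v_1,v_2$ as $1-v_1v_2$. The extensions map this cube into itself and have Lipschitz constant at most $2^M$. Put $\eta=2^{-M}/(100T)$.

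The polynomial $R_1(v)=3v^2-2v^3$ maps $[-1/2,3/2]$ into $[0,1]$. It satisfies $R_1(1-v)=1-R_1(v)$, and $R_1(v)\le\frac78|v|$ for $|v|\le1/4$. Hence an iterate $R$ of $R_1$, of order $O(\log(1/\eta))$, satisfies

$$R\le\eta\ \text{ on }[-\tfrac14,\tfrac14],\qquad R\ge1-\eta\ \text{ on }[\tfrac34,\tfrac54].$$

Its fixed points are $0,\frac12,1$, and $R'\ne1$ at each of them.

*The clock.* For $|a_0|\le2$ define

$$\zeta=(1-a_0^2/4)^6,\qquad\mu=R(\zeta),\qquad\theta=\arcsin\bigl(\tfrac12R(\zeta^5)\bigr),\qquad\varphi=12T\theta.$$

Thus $0\le\theta\le\pi/6$ and $0\le\varphi\le2\pi T$. If $\zeta\le3/4$, then $\zeta^5<1/4$ and $\varphi\le12T\eta<\pi/4$. Hence

$$\varphi\ge\pi/4\ \Longrightarrow\ \mu\ge1-\eta. \tag{5.4}$$

The functions $C=\cos\varphi$ and $D=\cos\theta\sin\varphi$ have short programs. Indeed, for the angle $12\theta$ in place of $\varphi$ they are fixed polynomials in $\sin\theta$, and each doubling of the angle replaces $(C,D)$ by $(2C^2-1,\,2CD)$. Define the switches

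$$\alpha=R\bigl(\tfrac12(1+D)\bigr),\qquad\gamma=R\bigl(\tfrac12(1-C)\bigr).$$

*The game.* Let $Z=(X,Y)$ consist of two registers in $[-1/2,3/2]^\nu$. Write $\hat X,\hat Y$ for their coordinatewise images under $R$. Define

$$F=\mu\Bigl[(1-\gamma)\bigl(\hat X,\ (1-\alpha)\hat X+\alpha\Gamma(\hat X)\bigr)+\gamma\bigl((1-\alpha)\hat Y+\alpha\Gamma'(\hat Y),\ \hat Y\bigr)\Bigr].$$

This map takes values in $[0,1]^{2\nu}$. It has a program of polynomial length in which all quantities are bounded by an absolute constant. Apply Lemma 5.1, and let $G$ be the game of the resulting system. It has $O(m^4)$ payoffs, each with polynomially many digits.

At $a_0=0$ we have $\mu=1$, $\varphi=2\pi T$, $\gamma=0$, and $\alpha=1/2$. Hence

$$F=\bigl(\hat X,\ \tfrac12(\hat X+\Gamma(\hat X))\bigr).$$

There is exactly one fixed point for each $X\in\{0,\frac12,1\}^\nu$, and there are no others. At these points $I-\partial F/\partial Z$ is triangular, with diagonal entries $1-R'(X_j)$ and $1$, and so it is nonsingular. Lemma 5.1 and Proposition 2.6 give (1).

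*The runs.* Cover the range of $\varphi$ by the intervals

$$I_i=[(2i-1)\pi/4,\ (2i+1)\pi/4]\qquad(i=0,\dots,4T).$$

On $I_i$ we have $|C|>1/2$ if $i$ is even, and $|D|>1/2$ if $i$ is odd. This gives the middle column of the following table. The last column prescribes values for one or both registers.

| $i$ | Switch on $I_i$ | Prescribed values |
|---|---|---|
| $4j$ | $\gamma\le\eta$ | $X=\xi_j$ |
| $4j+1$ | $\alpha\ge1-\eta$ | $X=\xi_j$, $Y=\xi_{j+1}$ |
| $4j+2$ | $\gamma\ge1-\eta$ | $Y=\xi_{j+1}$ |
| $4j+3$ | $\alpha\le\eta$ | $X=Y=\xi_{j+1}$ |

Call a state *$(i,\Delta)$-correct* if $\varphi\in I_i$ and the registers named in row $i$ are within $\Delta$ of their prescribed values. We claim that an $(i,\frac14)$-correct state is $(i',\frac18)$-correct for every $i'$ with $\varphi\in I_{i'}$.

To prove this, make three replacements in the formula for $F$.

- Replace the switches named in rows $i$ and $i'$ by the nearby values 0 or 1.
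- Replace the rounded registers named in row $i$ by their prescribed values.
- Replace $\mu$ by 1 if $\varphi\ge\pi/4$.

By (5.4) and the properties of $R$, this changes $F$ by at most $(2^M+3)\eta$. By (5.2), the replacements belonging to row $i$ turn the square bracket into

$$\begin{aligned}&(\xi_j,\ (1-\alpha)\xi_j+\alpha\Gamma(\xi_j))&&\text{for }i=4j,\\&(\xi_j,\ \xi_{j+1})&&\text{for }i=4j+1,\\&((1-\alpha)\xi_{j+1}+\alpha\xi_j,\ \xi_{j+1})&&\text{for }i=4j+2,\\&(\xi_{j+1},\ \xi_{j+1})&&\text{for }i=4j+3.\end{aligned}$$

Once the switch of row $i'\in\{i-1,i,i+1\}$ is inserted, each expression has the values prescribed in row $i'$. If $\varphi<\pi/4$, then $i=i'=0$, and the factor $\mu$ is irrelevant because $\xi_0=0$. Since $|Z-F|\le\eta$ and $(2^M+4)\eta<1/8$, the claim follows.

Along a run, consider the set of parameters at which the state is $(i,\frac14)$-correct for some $i$. This set is closed, and by the claim it is open. It contains the initial parameter, since there $\zeta<1/4$, which gives $\mu\le\eta$, $\varphi<\pi/4$, and $|X|\le2\eta$. So it contains every parameter.

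If the run ends with $a_0=0$, then the final value of $\varphi$ lies only in $I_{4T}$. Hence $|X-\xi_T|\le1/4$ at the end of the run.

By Theorem 3.2, the strategy of player 1 in every reachable equilibrium is the end of such a run. By (1), it follows that $X=\xi_T$. By Proposition 1.4, a reachable equilibrium exists. This proves (2). ∎

The indices of regular equilibria are $\pm1$ and sum to 1. So $(3^\nu+1)/2$ equilibria of this game have positive index, and all but one of them are unreachable. Reachability refers to endpoints. If a bonus curve also vanishes at an earlier time, the theorem identifies the equilibrium at which the path first arrives with zero bonus. It says nothing about later passages through that time.

The deformations treated here are bonuses. The results do not cover curves that move arbitrary payoff entries, which [12] also allows, or homotopies that add entropic or logarithmic terms. Theorem 4.1 bounds the length of a path, not its number of changes of support. Stability under perturbation has been proved only for the length bound. Finally, the construction uses payoffs that couple five players, and we do not know whether the same bounds hold for all bonus curves with two, three, or four players.
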